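# Local polarization in signed graphs: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A polarized community in a signed graph consists of two groups that are friendly inside and hostile to each other. Xiao, Ordozgoiti and Gionis search for such a community near given seed nodes by minimizing the signed Laplacian form over a spherical cap. They show that the minimizer solves a shifted Laplacian system, and that rounding it gives a Cheeger-type guarantee. Their analysis uses a semidefinite relaxation, strong duality and a rank argument.

We derive the linear system in three short steps. The key fact is that a triangle formed from the minimizer, its gradient and the seed contains the origin. The barycentric coordinates of the origin are the coefficients of the system. We also prove the rounding guarantee in full, so that both theorems rest on basic linear algebra and calculus alone.

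## 1 Introduction

Signed graphs record both friendly and hostile interactions, which makes them a natural model for polarization. The lowest eigenvector of the signed Laplacian points to two opposing groups, but these may be far from the nodes of interest.

For unsigned graphs, Mahoney et al. [11] localize the spectral method by requiring the solution to correlate with a seed vector. Xiao et al. [14] carry this idea over to signed graphs. Their program is not convex, yet its solution is a multiple of $(L-\alpha D)^{-1}D\mathbf s$ for some $\alpha$ below the smallest eigenvalue $\lambda_1$.

**Motivation.** The substance of this result is the inequality $\alpha<\lambda_1$. It makes the linear system positive definite, so that the conjugate gradient method applies. First-order conditions on the sphere do not give this inequality, because they do not distinguish the minimizer from other stationary points. The proof in [14] obtains it by lifting the problem to a semidefinite program, and takes four claims and three lemmas in addition to duality theory.

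**Contributions.** We give a proof in which $\alpha<\lambda_1$ just says that the origin does not lie on a certain side of a triangle. It uses no matrix relaxation, duality theorem, multiplier theorem or secular equation. We also determine exactly when the formula has to be read as a limit, and we prove the approximation guarantee together with the Cheeger inequality behind it. Neither proof needs the graph to be unbalanced.

### 1.1 Related work

**Locally-biased eigenvectors.** The semidefinite proof in [14] is adapted from Mahoney et al. [11], who remark that a proof without semidefinite programs may be possible. Hansen and Mahoney [6] obtain the unsigned formula by quoting the S-procedure. That derivation is brief because the quoted theorem deals with the non-convexity.

**Constrained eigenvalue problems.** Gander et al. [4] and Zhou et al. [15] study the version with linear equality constraints. They project out the constraints, compare the stationary points, diagonalize the projected matrix and locate the smallest root of a secular equation. A complex version of the cap problem arises in beamforming, where Li et al. [10] optimize a Lagrange dual function and analyze the resulting scalar equation in an eigenbasis. Our derivation of the formula uses a single eigenvector and involves no equation for $\alpha$.

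**Hidden convexity.** Both ingredients of our argument are known. Step 1 below subtracts the smallest eigenvalue and moves along its eigenvector. This device comes from the trust-region literature [3, 8], and the closest form is that of Ho-Nguyen and Kılınç-Karzan [7, Theorem 4 of the arXiv version]. Step 2 is the nearest-point proof of Gordan's alternative [5] for three vectors, used as in John's optimality conditions [9]. Our contribution is the observation that these two devices already yield the characterization. We are not aware of an earlier proof of it along these lines.

**Signed Cheeger inequalities.** The rounding argument is due to Trevisan [13], and was extended to signed graphs by Atay and Liu [1]. See [2] for a recent account. We follow it, except that monotonicity replaces the usual case analysis on signs. The relaxation bound in Claim 1 is from [14].

## 2 Problem formulation

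**Signed graphs.** Let $G=(V,E^+,E^-)$ be an undirected signed graph on $n$ nodes, and let $E=E^+\cup E^-$. An edge $ij$ has weight $w_{ij}>0$ and sign $\sigma_{ij}=\pm1$. The signed adjacency matrix has entries $A_{ij}=\sigma_{ij}w_{ij}$ on edges and $0$ elsewhere. The degrees $d_i=\sum_j|A_{ij}|$ form the diagonal matrix $D$, and $\mathrm{vol}(C)=\sum_{i\in C}d_i$. All degrees are positive, as the normalized Laplacian requires.

**Spectral graph theory on signed graphs.** The Laplacian $L=D-A$ satisfies
$$
\mathbf y^TL\mathbf y=\sum_{ij\in E}w_{ij}(y_i-\sigma_{ij}y_j)^2 .
$$
Let $\lambda_1$ be the smallest eigenvalue of $\mathcal L=D^{-1/2}LD^{-1/2}$. All norms, distances and projections refer to the inner product $\langle\mathbf x,\mathbf y\rangle=\mathbf x^TD\mathbf y$. Define
$$
K=D^{-1}L-\lambda_1I,\qquad q(\mathbf y)=\langle\mathbf y,K\mathbf y\rangle=\mathbf y^TL\mathbf y-\lambda_1\|\mathbf y\|^2 .
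$$
Since $K=D^{-1/2}(\mathcal L-\lambda_1I)D^{1/2}$, it is self-adjoint and positive semidefinite for this inner product. In particular, $q(\mathbf y)=0$ exactly when $K\mathbf y=0$.

We call the nonzero vectors of $\ker K$ *bottom eigenvectors*. As in the proofs of [14], $\mathbf v_1$ denotes a unit bottom eigenvector, so $L\mathbf v_1=\lambda_1D\mathbf v_1$.

**Measuring polarization.** A *community* is a pair $(C_1,C_2)$ of disjoint node sets whose union $C$ is nonempty. Its *signed bipartiteness ratio* is
$$
\beta(C_1,C_2)=\frac{2|E^+(C_1,C_2)|+|E^-(C_1)|+|E^-(C_2)|+|E(C,V\setminus C)|}{\mathrm{vol}(C)} .
$$
Here $|F(X,Y)|$ is the weight of the edges of $F$ between $X$ and $Y$, and $|F(X)|$ is the weight of those inside $X$.

The *indicator* of the community is $\mathbf z=1_{C_1}-1_{C_2}$, and $\|\mathbf z\|^2=\mathrm{vol}(C)$. The quantity $|z_i-\sigma_{ij}z_j|$ equals $2$ on the edges in the first three terms of the numerator, $1$ on those in the last term, and $0$ on all others. Hence
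$$
\tfrac14\,\mathbf z^TL\mathbf z\;\le\;\beta(C_1,C_2)\,\mathrm{vol}(C)\;\le\;\sum_{ij\in E}w_{ij}|z_i-\sigma_{ij}z_j| .\tag{1}
$$
This is all we use about $\beta$. It also holds if edges inside a set are counted twice, as they are in [1].

**Encoding information about seed nodes.** The seeds are disjoint sets $S_1,S_2$ with nonempty union $S$. Their unit seed vector is $\mathbf s_{S_1,S_2}=(1_{S_1}-1_{S_2})/\sqrt{\mathrm{vol}(S)}$. The two problems of [14] are as follows.

**Problem (LocalPolar-Discrete).** Given $k\ge1$, minimize $\beta(C_1,C_2)$ over communities with $S_1\subseteq C_1$, $S_2\subseteq C_2$ and $\mathrm{vol}(C)\le k\,\mathrm{vol}(S)$. The minimum is denoted by $h(S_1,S_2,k)$.

**Problem (LocalPolar$(G,\mathbf s,\kappa)$).** Given a unit vector $\mathbf s$ and $\kappa\in[0,1]$,
$$
\text{minimize }\ \mathbf x^TL\mathbf x\quad\text{subject to}\quad\|\mathbf x\|=1,\quad\langle\mathbf x,\mathbf s\rangle\ge\kappa .
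$$

The feasible set of LocalPolar is compact and contains $\mathbf s$, so an optimal solution exists. On this set the objective equals $q+\lambda_1$, so we may minimize $q$ instead.

**Claim 1.** *Every optimal solution $\mathbf x^*$ of LocalPolar$(G,\mathbf s_{S_1,S_2},\sqrt{1/k})$ satisfies $(\mathbf x^*)^TL\mathbf x^*\le4h(S_1,S_2,k)$.*

*Proof.* Let $\mathbf z$ be the indicator of a community attaining $h(S_1,S_2,k)$. It agrees with $1_{S_1}-1_{S_2}$ on $S$, so
$$
\big\langle\mathbf z/\|\mathbf z\|,\ \mathbf s_{S_1,S_2}\big\rangle=\sqrt{\mathrm{vol}(S)/\mathrm{vol}(C)}\ge\sqrt{1/k}.
$$
Thus $\mathbf z/\|\mathbf z\|$ is feasible, and by (1) its objective value is at most $4h(S_1,S_2,k)$. ∎

## 3 Theoretical analysis

We state the two theorems and then prove them in order.

**Theorem 1 (Solution characterization).** *Let $\mathbf s$ be a unit vector with $\langle\mathbf s,\mathbf v_1\rangle\ne0$, so that its orthogonal projection $\mathbf p$ onto $\ker K$ is nonzero. Consider LocalPolar$(G,\mathbf s,\kappa)$ with $0\le\kappa<1$.*

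*(i) If $\kappa>\|\mathbf p\|$, then every optimal solution $\mathbf x^*$ satisfies $\langle\mathbf x^*,\mathbf s\rangle=\kappa$ and*
$$
\mathbf x^*=\gamma\,(L-\alpha D)^{-1}D\mathbf s\qquad\text{for some }\alpha\in(-\infty,\lambda_1),\ \gamma\in(0,\infty).\tag{2}
$$

*(ii) If $\kappa\le\|\mathbf p\|$, then the optimal solutions are exactly the feasible bottom eigenvectors. One of them is the limiting form of (2),*
$$
\frac{\mathbf p}{\|\mathbf p\|}=\lim_{\alpha\uparrow\lambda_1}\frac{\lambda_1-\alpha}{\|\mathbf p\|}\,(L-\alpha D)^{-1}D\mathbf s ,
$$
*and it is the only one when $\lambda_1$ is simple.*

A *threshold community* of a nonzero vector $\mathbf x$ is a pair $(\{i:x_i\ge\tau\},\{i:x_i\le-\tau\})$ with $0<\tau\le\max_i|x_i|$. There are at most $n$ of them, and sorting the values $|x_i|$ lists them all.

**Theorem 2 (Approximation guarantee).** *Let $k\ge1$, and let $\mathbf x^*$ be any optimal solution of LocalPolar$(G,\mathbf s_{S_1,S_2},\sqrt{1/k})$. Then some threshold community $(C_1,C_2)$ of $\mathbf x^*$ satisfies*
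$$
\beta(C_1,C_2)\le\sqrt{8\,h(S_1,S_2,k)} .
$$

**Relation to the original statement.** Theorem 1 of [14] writes (2) with a pseudoinverse, which equals the inverse for $\alpha<\lambda_1$. It lets the scalar range over $[0,\infty]$ and does not separate the two ranges of $\kappa$. Its proof does have two cases, the first of which ends with $\alpha=\lambda_1$ and the solution $\mathbf v_1$ [14, Appendix A.1]. Mahoney et al. [11] regard this outcome as a limiting case of the formula, and part (ii) makes that reading precise.

The limit cannot be avoided. If a bottom eigenvector satisfies (2), then $(\lambda_1-\alpha)\mathbf x^*=\gamma\mathbf s$, so $\mathbf s$ is itself a bottom eigenvector. The last assertion of (ii) also needs $\lambda_1$ to be simple, which [14] assumes implicitly. For example, take the all-negative 3-cycle with unit weights, one seed node and $\kappa=0$. Its optimal solutions form a half-circle in the plane $x_1+x_2+x_3=0$.

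### 3.1 Proof of Theorem 1

Note that $K\mathbf p=0$ and $\langle\mathbf p,\mathbf s\rangle=\|\mathbf p\|^2>0$.

**Part (i).** Let $\mathbf x$ be optimal. Every unit vector $\mathbf u\in\ker K$ has $\langle\mathbf u,\mathbf s\rangle=\langle\mathbf u,\mathbf p\rangle\le\|\mathbf p\|<\kappa$, and so is infeasible. Hence $K\mathbf x\neq0$ and $q(\mathbf x)>0$.

*Step 1: no point of the ball does better.* We claim that
$$
\|\mathbf y\|\le1\ \text{ and }\ \langle\mathbf y,\mathbf s\rangle\ge\kappa\quad\Longrightarrow\quad q(\mathbf y)\ge q(\mathbf x).\tag{3}
$$
Indeed, choose $t\ge0$ with $\|\mathbf y+t\mathbf p\|=1$. This vector is feasible because $\langle\mathbf p,\mathbf s\rangle>0$. Since $K\mathbf p=0$, we get $q(\mathbf y)=q(\mathbf y+t\mathbf p)\ge q(\mathbf x)$.

It follows that $\langle\mathbf x,\mathbf s\rangle=\kappa$, as otherwise $(1-\varepsilon)\mathbf x$ would violate (3) for small $\varepsilon>0$.

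*Step 2: the triangle with vertices $K\mathbf x$, $\mathbf x$, $-\mathbf s$ contains the origin.* Let $\mathbf g$ be the point of this possibly degenerate triangle that is nearest to the origin. Moving from $\mathbf g$ toward a vertex $\mathbf u$ cannot decrease the norm, so $\langle\mathbf g,\mathbf u-\mathbf g\rangle\ge0$.

Suppose that $\mathbf g\ne0$. Then $\mathbf g$ has positive inner product with all three vertices. Along the line $\mathbf y=\mathbf x-\varepsilon\mathbf g$, the derivatives of $q(\mathbf y)$, $\|\mathbf y\|^2$ and $\langle\mathbf y,\mathbf s\rangle$ at $\varepsilon=0$ are, respectively,
$$
-2\langle\mathbf g,K\mathbf x\rangle<0,\qquad-2\langle\mathbf g,\mathbf x\rangle<0,\qquad\langle\mathbf g,-\mathbf s\rangle>0 .
$$
For small $\varepsilon>0$ this contradicts (3). Therefore $\mathbf g=0$, which means that
$$
aK\mathbf x+b\,\mathbf x=c\,\mathbf s\qquad\text{for some }a,b,c\ge0\text{ with }a+b+c=1.\tag{4}
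$$

*Step 3: both $a$ and $b$ are positive.* If $a=0$, then (4) forces the unit vectors $\mathbf x$ and $\mathbf s$ to be equal. This contradicts $\langle\mathbf x,\mathbf s\rangle=\kappa<1$. If $b=0$, then the inner product of (4) with $\mathbf p$ gives $c\|\mathbf p\|^2=a\langle\mathbf x,K\mathbf p\rangle=0$. So $c=0$ and $a=1$, which contradicts $K\mathbf x\ne0$.

Now set $\alpha=\lambda_1-b/a<\lambda_1$ and $\gamma=c/a$. Multiplying (4) by $D/a$ gives
$$
(L-\alpha D)\mathbf x=\gamma D\mathbf s .
$$
The matrix $L-\alpha D$ is positive definite and $\mathbf x\ne0$, so $\gamma>0$ and (2) follows.

**Part (ii).** The vector $\mathbf p/\|\mathbf p\|$ is feasible and has $q=0$. Hence the optimal solutions are the feasible vectors in $\ker K$. If $\lambda_1$ is simple, the only other unit vector in $\ker K$ is $-\mathbf p/\|\mathbf p\|$, which is infeasible because $\kappa\geq0$.

For the limit, put $\mu=\lambda_1-\alpha$. The operator $\mu(L-\alpha D)^{-1}D=\mu(K+\mu I)^{-1}$ multiplies an eigenvector of $K$ with eigenvalue $\nu\ge0$ by $\mu/(\nu+\mu)$. As $\mu\downarrow0$, it therefore tends to the projection onto $\ker K$. ∎

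### 3.2 Proof of Theorem 2

We first prove the rounding inequality of [1, 13].

**Proposition 1.** *Let $\|\mathbf x\|=1$, and let $\phi$ be the smallest value of $\beta$ over the threshold communities of $\mathbf x$. Then $\phi\le\sqrt{2\,\mathbf x^TL\mathbf x}$.*

*Proof.* For $t>0$, let $\theta_t(u)$ be the sign of $u$ if $u^2\ge t$, and $0$ otherwise. This function is odd and nondecreasing in $u$, and $\int_0^\infty\theta_t(u)\,dt=u|u|$. By monotonicity, $\theta_t(u)-\theta_t(v)$ does not change sign as $t$ varies. Thus
$$
\int_0^\infty|\theta_t(u)-\theta_t(v)|\,dt=\big|\,u|u|-v|v|\,\big|\le|u-v|\,(|u|+|v|),\tag{5}
$$
where the inequality follows from $u|u|-v|v|=(u-v)|u|+v(|u|-|v|)$.

The vector $(\theta_t(x_i))_i$ is either zero or the indicator of a threshold community. So (1) and oddness give, for every $t>0$,
$$
\phi\sum_id_i|\theta_t(x_i)|\le\sum_{ij\in E}w_{ij}\,|\theta_t(x_i)-\theta_t(\sigma_{ij}x_j)| .
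$$
Integrate over $t$. The left side becomes $\phi\sum_i d_ix_i^2=\phi$. By (5) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\phi&\le\sum_{ij\in E}w_{ij}\,|x_i-\sigma_{ij}x_j|\,(|x_i|+|x_j|)\\
&\le\sqrt{\mathbf x^TL\mathbf x}\,\Big(2\sum_{ij\in E}w_{ij}(x_i^2+x_j^2)\Big)^{1/2}=\sqrt{2\,\mathbf x^TL\mathbf x}.\qquad∎
\end{aligned}
$$

*Proof of Theorem 2.* Apply Proposition 1 to $\mathbf x^*$, and bound $(\mathbf x^*)^TL\mathbf x^*$ by Claim 1. ∎

This proof does not invoke Theorem 1, so it also covers $k=1$ and seed vectors orthogonal to $\mathbf v_1$.

### 3.3 The PolarSeeds algorithm

The PolarSeeds algorithm of [14] searches for a value of $\alpha$ at which the correlation constraint is tight. Theorem 1(i) shows that such a value exists when $\|\mathbf p\|<\kappa<1$. Any such value gives the optimum, by a standard completion of the square [12] that was not needed above.

Let $\mathbf x$ be a unit vector of the form (2) with $\langle\mathbf x,\mathbf s\rangle=\kappa$. Every feasible $\mathbf y$ satisfies
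$$
\mathbf y^TL\mathbf y-\mathbf x^TL\mathbf x=(\mathbf y-\mathbf x)^T(L-\alpha D)(\mathbf y-\mathbf x)+2\gamma\big(\langle\mathbf y,\mathbf s\rangle-\kappa\big).
$$
The right side is positive unless $\mathbf y=\mathbf x$. Hence $\mathbf x$ is the unique optimal solution.

## 4 Conclusion

We have proved both theorems of Xiao et al. by elementary means. Moving along a bottom eigenvector extends optimality from the sphere to the ball. The origin then lies in a triangle, and its barycentric coordinates give the closed form.

Two questions remain. (i) As in [14], Theorem 2 bounds only the ratio of the output. Under what conditions can the rounding also keep the seeds and respect the volume bound? (ii) With several correlation constraints, Step 1 needs a bottom eigenvector that correlates nonnegatively with every seed. Is there a comparably simple description of the optimum when no such vector exists?
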